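# A Statistical Query Tradeoff for Subspace Estimation from One Vector per Canonical Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a Gaussian random $r$-dimensional subspace of $\mathbb R^d$, with $d\ge r^3$ polynomial in $r$, from one vector in each of many random projections onto $r+s$ coordinates. Each vector has an unknown, well-conditioned covariance that may depend on the projection. Without noise, polynomially many vectors identify the subspace for every $s\ge1$. Yet statistical query algorithms reach constant accuracy at polynomial cost if and only if $s=\Omega(r)$. For $r^{19/20}\le s\le cr$, their optimal cost is $d^{\Theta(r/s)}$. The upper bound comes from a semidefinite program that tolerates noise.

## I. Introduction

This paper determines how much computation it takes to estimate a subspace when each of its canonical projections is represented by a single vector. Let $\mathbb U\subset\mathbb R^d$ be the span of a $d\times r$ matrix $U$. For $\Omega\subset\{1,\dots,d\}$, let $U_\Omega$ contain the rows in $\Omega$, let $\mathbb U^\Omega=\operatorname{span}U_\Omega$, and let $P_\Omega$ be the orthogonal projector onto $\mathbb U^\Omega$. We observe pairs $(\Omega_i,v_i)$, $i=1,\dots,N$, with

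$$v_i=u_i+z_i,\qquad u_i\in\mathbb U^{\Omega_i},$$

where $z_i$ is noise. Thus $v_i$ is the observed part of one column of a noisy rank-$r$ matrix. Vectors and matrices indexed by $\Omega$ are padded with zeros when needed.

In [1], [2], each observation is a whole basis of $\mathbb U^{\Omega_i}$, possibly with noise. The normal vectors of the projections can then be collected in a matrix $B$, and $\ker B^{\mathsf T}$ estimates $\mathbb U$. This works whichever bases are supplied. We ask whether an efficient method with the same freedom exists when only one vector is supplied.

**Example 1.** Let $\mathbb U$ be spanned by $(1,1,1,1)$ and $(0,1,3,7)$, and let $\Omega=\{1,2,3\}$. Any basis of $\mathbb U^\Omega$ reveals the normal $(2,-3,1)$, which is a linear equation on $\mathbb U$. The single vector $(1,2,4)$ only tells us that the normal is orthogonal to it. This is a quadratic equation on $U$, and in general it has degree $r$.

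We work under the following conditions, where $\kappa\ge1$ is known.

> **C1.** $U$ has independent standard normal entries, and $d\ge r^3$.
>
> **C2.** Given $U$, the pairs $(\Omega_i,v_i)$ are i.i.d. Each $\Omega_i$ is uniform among the sets of size $\ell=r+s$, where $1\le s\le r$.
>
> **C3.** For every $\Omega$, $\ \frac1{\kappa r}P_\Omega\preceq\mathbb E[uu^{\mathsf T}\mid\Omega]\preceq\frac\kappa rP_\Omega$.
>
> **C4.** For every $\Omega$, $\ \mathbb E[zz^{\mathsf T}\mid\Omega]\preceq\frac{\epsilon^2}rI$. Also $\|v\|\le\kappa$.

Conditions C1 and C2 describe a random subspace and a uniformly random mask. Condition C3 asks the signal to excite all directions of its projection about equally, and C4 bounds the noise. Beyond this, the law of $v$ is unknown and may depend on $U$ and $\Omega$ in any way. In particular, entries may be missing not at random.

Errors are measured in the chordal distance $d_G(\mathbb U,\hat{\mathbb U})=\|P_{\mathbb U}-P_{\hat{\mathbb U}}\|_F/\sqrt2$, whose largest value is $\sqrt r$. Asymptotic statements refer to $r\to\infty$.

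A *statistical query* (SQ) of tolerance $\tau$ is a function $f(\Omega,v)\in[-1,1]$. Its answer may be any number within $\tau$ of its mean given $U$ [13]. Answering it by a sample average takes about $\tau^{-2}$ samples. An SQ algorithm sees the data only through adaptively chosen queries, and its computation is otherwise unrestricted. Its *cost* is the larger of the number of queries and $1/\tau$.

**Theorem 1 (Lower bound).** *For every $\kappa>1$ there is $c\in(0,1]$ with the following property. Assume C1, and suppose that*
$$k:=\big\lfloor\min\{cr/s,\ r^{1/20}\}\big\rfloor\ge20 .$$
*There are observation laws, one for almost every $U$, that satisfy C2–C4 with $\epsilon=0$ and defeat every SQ algorithm making at most $\exp(kr^{1/20})$ queries of tolerance $r^{-k/5}$. Namely, for suitable valid answers, its output satisfies $d_G(\mathbb U,\hat{\mathbb U})\ge\sqrt{r-1}$ with probability $1-o(1)$.*

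To match this bound, we learn the missing normals as low-degree functions of $\Omega$. Fix a degree $D$. For $x\in\mathbb R^d$, let $\Phi_\Omega x$ be the vector with entries
$$(\Phi_\Omega x)_{S,j}=\mathbf 1\{S\cup\{j\}\subset\Omega\}\,x_j,\qquad |S|\le D,\quad 1\le j\le d .$$
For a symmetric matrix $M$, put $A_\Omega(M)=\Phi_\Omega^{\mathsf T}M\Phi_\Omega$ and $\bar A(M)=\mathbb E_\Omega A_\Omega(M)$. The map $\bar A$ has explicit coefficients that do not depend on the data. With $C_1$ a large absolute constant, solve

$$
\begin{aligned}
\min_{M,\Pi}\quad&\frac1N\sum_i v_i^{\mathsf T}A_{\Omega_i}(M)v_i\\
\text{subject to}\quad&M\succeq0,\quad \operatorname{tr}M\le d^{C_1D},\quad \operatorname{tr}\bar A(M)\le2s,\\
&0\preceq\Pi\preceq I,\quad \operatorname{tr}\Pi=r,\quad \bar A(M)\succeq\tfrac{s}{10d}(I-\Pi).
\end{aligned}\tag{1}
$$

The estimator $\hat{\mathbb U}$ is the span of the top $r$ eigenvectors of $\Pi$.

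**Theorem 2 (Upper bound).** *Assume C1–C4, with $d\le r^{a_0}$ for a fixed $a_0$, $s\ge r^{2/3}$ and $\kappa\le r$. Let $1/r\le\xi\le1/2$. For a suitable $D=O\big(\frac rs\log\frac{2\kappa}\xi\big)$, the estimator uses $d^{O(D)}$ samples and time, and with probability $1-o(1)$,*
$$d_G(\mathbb U,\hat{\mathbb U})\le\sqrt r\,\big(\xi+C\sqrt\kappa\,\epsilon\big),$$
*where $C$ is absolute. It can also be run as an SQ algorithm of cost $d^{O(D)}$.*

The obstacle in Theorem 1 is not a lack of information. Recall that a subspace is in *general position* if all $r\times r$ minors of a basis are nonzero.

**Theorem 3 (Identifiability).** *Assume C1–C4 with $\epsilon=0$. For every $s\ge1$, if $N\ge C\kappa^3d^2r^2\log^2(\kappa d)$, then with probability at least $1-1/d$, $\mathbb U$ is the only $r$-dimensional subspace in general position that agrees with all observations.*

**Corollary 1.** *Fix $\kappa>1$ and $a_0\ge3$. Assume C1–C4 with $\epsilon=0$ and $d\le r^{a_0}$. The least SQ cost of guaranteeing $d_G(\mathbb U,\hat{\mathbb U})\le\sqrt r/10$ with probability $2/3$ is*

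- *$d^{\Theta(r/s)}$, if $r^{19/20}\le s\le c'r$, where $c'=c'(\kappa)>0$;*
- *at least $\exp(r^{1/20})$, if $s\le r^{19/20}$.*

*This cost is polynomial in $d$ if and only if $s=\Omega(r)$.*

In words, $r+1$ entries per column determine the subspace, but polynomial SQ cost requires a constant factor more than $r$. This holds without noise, and even when the covariance within each projection is within one percent of isotropic. The proofs are in Section III.

## II. Motivation

The algebraic theory of matrix completion finds $r+1$ entries per column sufficient for uniqueness, under suitable sampling conditions [3]. It only uses the fact that each observed vector lies in the right projection, so it is indifferent to how a generic column came to have its pattern. That matters when the pattern carries information, as when different sites measure different features on different populations. The perturbation bound in [1] was proposed as a step towards making this theory usable, but it starts from whole projections. Our results describe the price of starting from columns.

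Efficient completion is well understood when the matrix is fixed before the mask is drawn. This line of work starts with [4]. It includes optimal sample counts under incoherence [5] and partial completion under a rank bound alone [6]. With independent sampling, even two entries per column suffice to estimate the column space from second moments [7]. There are also positive results for adversaries that reveal additional entries [8], and for missingness that depends on the value of an entry [9]. These results do not cover an arbitrary dependence between a column and its pattern when $\ell$ is close to $r$.

On the negative side, [10], [11] prove hardness for worst-case masks. The closest average-case work that we know is [12]. It gives SQ-type lower bounds and nearly matching sum-of-squares algorithms for Gaussian estimation with data missing not at random. There the exponent is governed by the desired accuracy. Here the mask is uniform, the data are exactly low-rank, and the exponent is governed by the number of entries per column.

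We borrow several ideas. SQ hardness from limited independence comes from planted constraint satisfaction [14], and hardness from moment matching comes from [15]. We use the bidiagonal model of a Gaussian matrix [16] and Gaussian integration by parts in the style of Malliavin calculus. Program (1) is a sum-of-squares relaxation. The deletion identity in Lemma 4 is also the basis of reverse iterative volume sampling [17].

## III. Proof

We first construct a vector in $\mathbb U^\Omega$ that is almost independent of any $k$ rows of $U_\Omega$, and deduce Theorem 1. We then show that a polynomial of degree $O(r/s)$ approximates the projector onto the normals, and deduce Theorem 2. Theorem 3 comes last.

Throughout, $r$ is large, and $C$ denotes absolute constants. We use standard chi-square tail bounds and the following fact [18]. If $G$ is an $n\times n'$ standard Gaussian matrix with $n\ge n'$, then each of

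$$\sigma_{\max}(G)\le\sqrt n+\sqrt{n'}+t,\qquad\sigma_{\min}(G)\ge\sqrt n-\sqrt{n'}-t\tag{2}$$

fails with probability at most $e^{-t^2/2}$.

### A. Hiding the subspace

Let $G$ be an $\ell\times r$ standard Gaussian matrix, $W=GG^{\mathsf T}/r$, and $P$ the projector onto $\operatorname{span}G$. Let $y^\circ$ be an independent uniform unit vector in $\mathbb R^\ell$. Write the eigenvalues of $W$ as $\lambda_1>\dots>\lambda_r>0=\lambda_{r+1}=\dots=\lambda_\ell$. A subscript $a$ denotes a coordinate in a corresponding orthonormal eigenbasis.

The first lemma moves $y^\circ$ into $\operatorname{span}G$ without changing its first $k$ spectral moments.

**Lemma 1.** *Let $k$ be as in Theorem 1, with $c$ small enough. There are a unit vector $y=y(W,y^\circ)\in\operatorname{span}G$ and an event $\mathcal R$ of probability $1-e^{-\Omega(\sqrt r)}$ such that:*

*(a) $y(OWO^{\mathsf T},Oy^\circ)=O\,y(W,y^\circ)$ for orthogonal $O$, and $\frac1{\kappa r}P\preceq\mathbb E[yy^{\mathsf T}\mid G]\preceq\frac\kappa rP$.*

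*(b) On $\mathcal R$, $y_ay_a^\circ\ge0$ for all $a$, and $\sum_a y_a^2h(\lambda_a)=\sum_a(y_a^\circ)^2h(\lambda_a)$ for every polynomial $h$ of degree at most $k$.*

*(c) On $\mathcal R$, $\lambda_1\le9$. At least $\lfloor r/100\rfloor$ eigenvalues are at most $0.1$, and as many are at least $0.6$. At least two indices satisfy $\min\{y_a^2,(y_a^\circ)^2\}\ge1/(2\ell)$.*

*Proof.* Put $w_a=(y_a^\circ)^2$ for $a\le r$, $w_0=1-\sum_{a\le r}w_a$, $\beta=\sqrt{\ell/r}$ and $\theta=r^{-1/4}$. Bidiagonalize $\tilde G=G/\sqrt r$ starting from $e_1=y^\circ$. This gives orthonormal sequences $(e_i)$ and $(e_i')$ with
$$\tilde G^{\mathsf T}e_i=\beta_{i-1}e_{i-1}'+\alpha_ie_i',\qquad\tilde Ge_i'=\alpha_ie_i+\beta_ie_{i+1},\qquad\beta_0=0,$$
where $r\alpha_i^2\sim\chi^2_{r-i+1}$ and $r\beta_i^2\sim\chi^2_{\ell-i}$ [16]. Let $\mathcal R$ be the event that:

- $|\alpha_i-1|\le\theta$ and $|\beta_i-\beta|\le\theta$ for $i\le k+1$;
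- all singular values of $\tilde G$ lie in $[\beta-1-\theta,\ \beta+1+\theta]$;
- $w_0\le4(s+\sqrt r)/r$, and $w_a\le1/10$ for $1\le a\le r$;
- the eigenvalue counts in (c) hold.

This event depends only on the eigenvalues and the weights $w_a$. Its first three requirements have the stated probability by (2) and chi-square tails.

For the fourth, let $n'=\lfloor r/100\rfloor$. Applying (2) to $n'$ columns of $G$ gives $n'$ eigenvalues above $0.6$. On an $n'$-dimensional subspace orthogonal to the first $r-n'$ columns, $G^{\mathsf T}$ acts as an $n'\times n'$ Gaussian matrix. Its norm is at most $0.3\sqrt r$ by (2), which gives $n'$ eigenvalues below $0.1$. Both statements fail with probability $e^{-\Omega(r)}$.

Define polynomials by $\pi_1=1$, $q_0=0$ and
$$\pi_i=\beta_{i-1}q_{i-1}+\alpha_iq_i,\qquad\lambda q_i=\alpha_i\pi_i+\beta_i\pi_{i+1}.$$
Then $\pi_i$ has degree $i-1$, and $e_i=\pi_i(W)y^\circ$. So the $\pi_i$ are orthonormal for the measure $w_0\delta_0+\sum_{a=1}^rw_a\delta_{\lambda_a}$. Consequently $K(\lambda)=\sum_{i\le k+1}\pi_i(0)\pi_i(\lambda)$ satisfies

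$$\sum_{a=1}^rw_aK(\lambda_a)h(\lambda_a)=\big(1-w_0K(0)\big)h(0)\qquad(\deg h\le k).\tag{3}$$

We bound $K$ on $\mathcal R$. Since $\pi_{i+1}(0)=-(\alpha_i/\beta_i)\pi_i(0)$, we have $|\pi_i(0)|\le2$ for $i\le k+1$. Hence $K(0)\le4(k+1)$. The same relation makes the sum defining $K$ telescope:
$$K=\pi_{k+1}(0)\,\alpha_{k+1}\,q_{k+1}.$$
Moreover,
$$\lambda q_i=\alpha_i\beta_{i-1}q_{i-1}+(\alpha_i^2+\beta_i^2)q_i+\alpha_{i+1}\beta_iq_{i+1}.$$
At $\lambda=\lambda_a$, with $a\le r$, this reads $q_{i+1}=2xq_i-q_{i-1}+\zeta_i$. Here $x\in[-1,1]$ is the point closest to $(\lambda-1-\beta^2)/(2\beta)$, and $|\zeta_i|\le C\theta(|q_i|+|q_{i-1}|)$.

The Chebyshev polynomials of the second kind satisfy $|\mathsf U_j(x)|\le j+1$, and
$$q_{i+1}=\mathsf U_i(x)q_1+\sum_{j\le i}\mathsf U_{i-j}(x)\zeta_j .$$
As $k^2\theta\to0$, induction gives $|q_i|\le3i$ for $i\le k+1$. Thus $|K(\lambda_a)|\le Ck$.

Let $\eta=1-1/\kappa$ and $\rho_a=w_0K(\lambda_a)/(1-w_0K(0))$. On $\mathcal R$ we have $kw_0\le4c+o(1)$. For small $c$, both $w_0$ and all $|\rho_a|$ are therefore at most $\eta/10$. On $\mathcal R$, set
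$$y_a=\sqrt{1+\rho_a}\,y_a^\circ\quad(a\le r),\qquad y_a=0\quad(a>r).$$
Off $\mathcal R$, set $y=Py^\circ/\|Py^\circ\|$.

Equation (3) gives (b), and the case $h=1$ gives $\|y\|=1$. The two largest weights $w_a$, $a\ge1$, are at least $0.8/r$, which completes (c). The construction is equivariant. Sign symmetry makes $\mathbb E[yy^{\mathsf T}\mid G]$ diagonal in the eigenbasis. Finally, for $a\le r$, $y_a^2$ always lies within a factor $1\pm\eta$ of $w_a/(1-w_0)$, whose conditional mean is $1/r$. This proves (a). ∎

To turn moment matching into near independence, we need a smoothing estimate. Let $p=2\lfloor r^{1/20}/2\rfloor$, and write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Lemma 2.** *Let $n_0\ge100\max\{k^2,p\}$ and $n\in\{2n_0,2n_0+1\}$. Let $\Lambda$ be an $n\times n$ diagonal matrix with entries in $[0,9]$, of which $n_0$ are at most $0.1$ and $n_0$ are at least $0.6$. Fix $y\in\mathbb R^n$, let $X$ be $n\times k$ standard Gaussian, and set*
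$$T=(X^{\mathsf T}X,\ X^{\mathsf T}\Lambda X,\ X^{\mathsf T}y).$$
*Let $\Delta=(E_0,E_1,b)$ be a direction with $E_0,E_1$ symmetric, and with $b=0$ if $y=0$. There is a random variable $H=H(X)$ such that $\mathbb E\,\partial_\Delta\varphi(T)=\mathbb E[\varphi(T)H]$ for all smooth compactly supported $\varphi$, and*
$$\|H\|_p\le\frac{Cpk}{\sqrt n}\Big(\|E_0\|_F+\|E_1\|_F+\frac{\sqrt n\,\|b\|}{\|y\|}\Big).$$
*The last term is read as zero when $b=0$.*

*Proof.* Let $\tilde y=\sqrt n\,y/\|y\|$, or any vector of norm $\sqrt n$ if $y=0$. Put $L=[X,\Lambda X,\tilde y]$ and $\sigma=\sigma_{\min}(L)$. We first claim that, for $t$ below an absolute constant,

$$\Pr(\sigma\le t^2\sqrt n)\le2t^{n_0/2}.\tag{4}$$

By (2), $\|X\|\le\sqrt n/t$ except with probability $e^{-n/(8t^2)}$. On this event $\|L\|\le11\sqrt n/t$. Also, a unit vector $g=(g_0,g_1,g_2)$ with $\|(g_0,g_1)\|\le t/40$ has $\|Lg\|\ge\sqrt n/2$.

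Cover the remaining unit vectors by a $t^3$-net of at most $(3/t^3)^{2k+1}$ such vectors. For a net point $g$, the entries of $Lg$ are independent Gaussians with standard deviations $\|g_0+\Lambda_{aa}g_1\|$. Pair each small diagonal entry of $\Lambda$ with a large one. In each pair, one standard deviation is at least $t/C$. Hence $\Pr(\|Lg\|\le12t^2\sqrt n)\le(Ct)^{n_0}$, and a union bound proves (4). Integrating (4) gives $\|\sigma^{-2}\|_{2p}\le C/n$.

Let $R$ be the $(2k+1)\times k$ matrix obtained by stacking $E_0/2$, $E_1/2$ and $\sqrt n\,b^{\mathsf T}/\|y\|$. Set $Y=(L^{\mathsf T}L)^{-1}R$, with corresponding blocks $Y_0,Y_1,Y_2$, and set $V=LY$. Since $L^{\mathsf T}V=R$, the derivative of $T$ along the vector field $V$ is $\Delta$. Gaussian integration by parts gives the required identity with
$$H=\langle X,V\rangle-\operatorname{div}V .$$

The differential of $V$ is $(\mathrm dL)Y+L\,\mathrm dY$. Its first part has trace $n\operatorname{tr}Y_0+\operatorname{tr}\Lambda\operatorname{tr}Y_1$. Its second part has rank at most $(2k+1)k$. It has norm at most $C\|R\|_F/\sigma^2$, because
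$$\mathrm dY=-(L^{\mathsf T}L)^{-1}(\mathrm dL^{\mathsf T}L+L^{\mathsf T}\mathrm dL)Y .$$
Therefore
$$H=\operatorname{tr}\big[(X^{\mathsf T}X-nI)Y_0\big]+\operatorname{tr}\big[(X^{\mathsf T}\Lambda X-(\operatorname{tr}\Lambda)I)Y_1\big]+Y_2X^{\mathsf T}\tilde y+O\!\left(\frac{k^2\|R\|_F}{\sigma^2}\right).$$
The entries of the three factors multiplying $Y_0,Y_1,Y_2$ are centered Gaussian polynomials of degree at most two and variance $O(n)$. By hypercontractivity, their $L^{2p}$ norms are $O(p\sqrt n)$. Since $\|Y\|_F\le\|R\|_F/\sigma^2$, Hölder's inequality gives the bound on $\|H\|_p$.

To justify the integration by parts, first replace $L^{\mathsf T}L$ by $L^{\mathsf T}L+\mu I$. The field is then smooth, and the same bounds hold. Let $\mu\downarrow0$ by dominated convergence. ∎

We can now show that any $k$ rows of $G$ say almost nothing about $y$.

**Lemma 3.** *For every measurable $f$ with $|f|\le1$ and every set $S$ of at most $k$ rows,*
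$$\big\|\,\mathbb E[f(y)\mid G_S]-\mathbb Ef(y^\circ)\,\big\|_p\le r^{-k/4}.$$

*Proof.* By Jensen's inequality we may take $|S|=k$.

*Reduction to three statistics.* By Lemma 1(a), replacing $(G,y,y^\circ)$ with $(OGO',Oy,Oy^\circ)$ preserves their law, where $O,O'$ are independent Haar orthogonal matrices. Condition on $(G,y^\circ)$, and let $F^{\mathsf T}$ consist of the rows of $O$ in $S$.

Given $F$, the law of $F^{\mathsf T}GO'$ depends only on $F^{\mathsf T}WF$. The vector $Oy$ has entries $F^{\mathsf T}y$ in $S$, and its other entries are independently uniform on the sphere of the remaining radius. We may write $F=X(X^{\mathsf T}X)^{-1/2}$ with $X$ an $\ell\times k$ standard Gaussian matrix. So the pair $(F^{\mathsf T}GO',Oy)$ is produced by a fixed Markov kernel from
$$T=(T_0,T_1,T_2)=(X^{\mathsf T}X,\ X^{\mathsf T}WX,\ X^{\mathsf T}y).$$
The law of its first component uses only $(T_0,T_1)$. The same kernel applies with $y^\circ$ in place of $y$.

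*Interpolation.* Suppose $\mathcal R$ holds. Work in the eigenbasis, with signs chosen so that $y_a^\circ\ge0$. Let $x_a\in\mathbb R^k$ be the rows of $X$, and put
$$y_a(t)=\sqrt{(1-t)(y_a^\circ)^2+ty_a^2},\qquad0\le t\le1 .$$
Let $T(t)$ be the statistic formed with $y(t)$. For smooth compactly supported $\varphi$,
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\varphi(T(t))=\sum_a\dot y_a(t)\,\mathbb E\langle x_a,\nabla_2\varphi\rangle ,$$
where $\nabla_j$ is the gradient in $T_j$. Define the symmetric $k\times k$ matrix of differential operators $\mathcal D_a=2(\nabla_0+\lambda_a\nabla_1)$. Integration by parts in $x_a$ gives, for any smooth compactly supported vector function $\Psi$ of $T(t)$,
$$\mathbb E\langle x_a,\Psi\rangle=y_a(t)\,\mathbb E[\nabla_2\cdot\Psi]+\mathbb E\langle x_a,\mathcal D_a\Psi\rangle .$$
Applying this $k+1$ times yields
$$\mathbb E\langle x_a,\nabla_2\varphi\rangle=y_a(t)\,h_t(\lambda_a)+\mathbb E\langle x_a,\mathcal D_a^{k+1}\nabla_2\varphi\rangle ,$$
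where $h_t$ has degree at most $k$ and does not depend on $a$. Since $2\dot y_a(t)y_a(t)=y_a^2-(y_a^\circ)^2$, Lemma 1(b) cancels the polynomial terms. Thus

$$\frac{\mathrm d}{\mathrm dt}\mathbb E\varphi(T(t))=\sum_a\dot y_a(t)\,\mathbb E\langle x_a,\mathcal D_a^{k+1}\nabla_2\varphi\rangle .\tag{5}$$

*Removing the derivatives.* For each $a$, the inner product in (5) has $k^{k+2}$ terms. Each is an entry of $x_a$ times a derivative of $\varphi$ of order $k+2$. Of its directions, $k+1$ have the form $(E,\lambda_aE,0)$ with $\|E\|_F\le2$. The last is a coordinate direction of $T_2$.

By Lemma 1(c), we can choose $k+2$ disjoint blocks of indices that avoid $a$ and satisfy the hypotheses of Lemma 2 with $n_0=\lfloor r/(400k)\rfloor$. We can also make the last block contain an index $a'$ with $y_{a'}(t)^2\ge1/(2\ell)$ for all $t$. The statistic $T(t)$ is a sum of independent contributions from these blocks and from the remaining rows. Apply Lemma 2 once in each block, using the last block for the $T_2$ derivative. This gives

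$$\mathbb E\varphi(T(1))-\mathbb E\varphi(T(0))=\int_0^1\mathbb E[\varphi(T(t))H_t]\,\mathrm dt\tag{6}$$

for some $H_t=H_t(X)$. The factors coming from different blocks are independent, and $\sum_a\int_0^1|\dot y_a|\,\mathrm dt\le2\sqrt\ell$. Hence
$$\int_0^1\|H_t\|_p\,\mathrm dt\le Crk^2p^{3/2}\Big(\frac{Cpk^{5/2}}{\sqrt r}\Big)^{k+1}\le r^{1.2-0.3(k+1)}\le r^{-k/4-0.1}=:\delta .$$
Here we used $p,k\le r^{1/20}$ and $k\ge20$. Both sides of (6) are integrals against finite signed measures, so (6) extends to bounded measurable $\varphi$.

*Conclusion.* Let $\chi$ be a bounded function of $G_S$, and let $1/p+1/p'=1$. Take for $\varphi$ the average of $\chi f$ under the Markov kernel. Then $|\varphi|$ is at most the average of $|\chi|$, which depends only on $(T_0,T_1)$ and hence not on $t$. Apply Hölder's inequality in (6), average over $(G,y^\circ)$, and bound the complement of $\mathcal R$ separately:
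$$\big|\mathbb E\,\chi(G_S)\big(f(y)-f(y^\circ)\big)\big|\le\big(\delta+2\Pr(\mathcal R^c)^{1/p}\big)\|\chi(G_S)\|_{p'} .$$
The factor in parentheses is at most $r^{-k/4}$. Since $y^\circ$ is independent of $G$, duality proves the lemma. ∎

*Proof (Theorem 1).* Given $\Omega$, draw a fresh $y^\circ$ and let $v=y(U_\Omega U_\Omega^{\mathsf T}/r,\,y^\circ)$. By Lemma 1(a), C2–C4 hold with $\epsilon=0$. Compare this law with the reference law $(\Omega,y^\circ)$, which does not involve $U$.

For a query $f$, the difference of the two means is
$$Z(U)=\mathbb E_\Omega\,\psi_\Omega(U_\Omega),\qquad\psi_\Omega=\mathbb E[f(\Omega,v)\mid U_\Omega]-\mathbb E_{y^\circ}f(\Omega,y^\circ).$$
Expand $\mathbb EZ^p$ using independent patterns $\Omega_1,\dots,\Omega_p$. Let $S_j$ be the part of $\Omega_j$ shared with other patterns, and let $b$ count the indices with $|S_j|>k$. Integrate out the unshared rows of $U$. Hölder's inequality and Lemma 3 give
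$$\Big|\mathbb E_U\prod_j\psi_{\Omega_j}\Big|\le\prod_j\big\|\mathbb E[\psi_{\Omega_j}\mid U_{S_j}]\big\|_p\le2^b\,r^{-k(p-b)/4}.$$

Now expose the $p\ell$ pattern elements one at a time. Each repeats an earlier element with conditional probability at most $2p\ell/d$. The number of repeats is at least $\frac12\sum_j|S_j|\ge bk/2$. So a given value of $b$ has probability at most $(2p^2\ell^2/d)^{bk/2}\le r^{-0.4kb}$. It follows that
$$\mathbb EZ^p\le(p+1)r^{-kp/4},\qquad\Pr(|Z|>r^{-k/5})\le(p+1)r^{-kp/20}.$$

Fix the algorithm's random seed, and consider its run when every query is answered by its reference mean. The queries and the output of this run do not depend on $U$. By a union bound over at most $\exp(kr^{1/20})$ queries, all these answers are valid with probability $1-o(1)$.

A fixed output satisfies $\mathbb E\operatorname{tr}(P_{\mathbb U}P_{\hat{\mathbb U}})=r^2/d\le1/r$. Since $d_G^2=r-\operatorname{tr}(P_{\mathbb U}P_{\hat{\mathbb U}})$, Markov's inequality finishes the proof. ∎

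### B. Learning the normals

Assume the hypotheses of Theorem 2. Let $Q_\Omega$ be the projector onto the vectors that are supported on $\Omega$ and orthogonal to $\mathbb U$. These are the normals from which $B$ is built in [1]. Let $\bar Q_t$ be the average of $Q_\Omega$ over all sets of size $t$.

**Lemma 4.** *With probability $1-o(1)$, $\ \bar Q_\ell\succeq\frac s{10d}(I-P_{\mathbb U})$.*

*Proof.* Put $\eta=1/\ln d$. Call a set $\Omega$ of size $t>\ell$ *balanced* if
$$(Q_\Omega)_{jj}\ge\frac{t-r}{(1+\eta)t}\qquad\text{for all }j\in\Omega .$$
Each such diagonal entry is distributed as $\chi^2_{t-r}/(\chi^2_{t-r}+\chi^2_r)$, with independent summands. It violates the bound with probability at most $2e^{-\eta^2s/C}$. By Markov's inequality, the fractions $\nu_t$ of unbalanced sets satisfy $\sum_t\nu_t\le d^{-2}$ with probability $1-o(1)$.

Deleting $j$ retains exactly the normals that vanish at $j$. Hence, with $\mathbf e_j$ the coordinate vector,
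$$Q_{\Omega\setminus j}=Q_\Omega-\frac{Q_\Omega\mathbf e_j\mathbf e_j^{\mathsf T}Q_\Omega}{(Q_\Omega)_{jj}} .$$
For a balanced set, the average over $j\in\Omega$ is at least $\big(1-\frac{1+\eta}{t-r}\big)Q_\Omega$. For the other sets, use $0\preceq Q_\Omega\preceq I-P_{\mathbb U}$. We obtain
$$\bar Q_{t-1}\succeq\Big(1-\frac{1+\eta}{t-r}\Big)\bar Q_t-\nu_t(I-P_{\mathbb U}).$$
Iterate from $\bar Q_d=I-P_{\mathbb U}$. For $i\ge4$ we have $1-(1+\eta)/i\ge(1-1/i)^{1+2\eta}$. The product of the factors is therefore at least $(s/d)^{1+2\eta}\ge e^{-2}s/d$. Subtracting $d^{-2}$ leaves at least $s/(10d)$. ∎

Let $n$ be the least odd integer with $n\ge30r/s$. Let $J=\lceil\log_2(C_2\kappa/\xi)\rceil$, with $C_2$ a large absolute constant, and set $D=nJ$. Then $D=O(r^{1/3}\log r)$ and $4^J=O(r^4)$.

With probability $1-o(1)$, the following three properties hold.

**(U1)** $\frac d2P_{\mathbb U}\preceq UU^{\mathsf T}\preceq2dP_{\mathbb U}$.

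**(U2)** The matrix $W_\Omega=U_\Omega U_\Omega^{\mathsf T}/r$ has norm at most $9$, except for a fraction $e^{-r/10}$ of the patterns.

**(U3)** Its eigenvalues satisfy $\lambda_i\ge(\ell-i)^2/(25r^2)$ for all $i\le r$, except for a fraction $e^{-r^{1/4}}$ of the patterns.

Property (U1) follows from (2), and (U2) follows from (2) and Markov's inequality. For (U3), apply (2) to the first $i$ columns of $U_\Omega$ with $t=s/(5\sqrt r)$, and use $\sqrt\ell-\sqrt i\ge0.4(\ell-i)/\sqrt r$. The failure probability for one pattern is at most $re^{-s^2/(50r)}$, and Markov's inequality applies again.

Any quantity of size $d^{O(D)}$ contributes at most $e^{-r/20}$ to an average through the patterns excluded in (U2).

**Lemma 5.** *Suppose (U1)–(U3) and the conclusion of Lemma 4 hold. Then (1) has a feasible point $(M_*,P_{\mathbb U})$ with*
$$\mathbb E_\Omega\operatorname{tr}\big(A_\Omega(M_*)P_\Omega\big)\le3s\,4^{-J}.$$

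*Proof.* Define a polynomial $h$ of degree at most $D$ by
$$h(9\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^J .$$
Then $h(0)=1$, and $|h(\lambda)|\le\min\{1,\,3/(n\sqrt\lambda)\}^J$ on $(0,9]$. Being bounded by one there, $h$ has coefficients of size at most $C^D$.

Expand $h(W_\Omega)x_\Omega$ as a sum over walks in $\{1,\dots,d\}$. A walk $i_0,\dots,i_t=j$ contributes a coefficient that does not depend on $\Omega$, multiplied by $\mathbf 1\{\{i_0,\dots,i_t\}\subset\Omega\}x_j$. Hence $h(W_\Omega)x_\Omega=B_*\Phi_\Omega x$ for a single matrix $B_*$. By (U1), its entries have size $d^{O(D)}$.

Set $M_*=B_*^{\mathsf T}B_*$. Its trace is at most $d^{C_1D}$, and $A_\Omega(M_*)=h(W_\Omega)^2\succeq Q_\Omega$. Lemma 4 now gives the last constraint in (1).

For a pattern satisfying the bounds in (U2) and (U3),
$$\operatorname{tr}\big(h(W_\Omega)^2P_\Omega\big)\le\sum_{i=1}^r\Big(\frac s{2(\ell-i)}\Big)^{2J}\le4^{-J}\sum_{j\ge s}\frac{s^2}{j^2}\le2s\,4^{-J}.$$
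The other patterns contribute at most $re^{-r^{1/4}}+e^{-r/20}\le s4^{-J}$. This proves the stated bound. It also gives $\operatorname{tr}\bar A(M_*)\le s+3s4^{-J}\le2s$. ∎

*Proof (Theorem 2).* The data enter (1) only through the empirical version $\hat\Sigma$ of
$$\Sigma=\mathbb E\big[(\Phi_\Omega v)(\Phi_\Omega v)^{\mathsf T}\big].$$
This matrix has $d^{O(D)}$ entries, each the mean of a function bounded by $\kappa^2$. Estimating them to a sufficiently small tolerance $d^{-O(D)}$ ensures that
$$|\langle\hat\Sigma-\Sigma,M\rangle|\le\tfrac sr4^{-J}\qquad\text{for every feasible }M .$$
This has SQ cost $d^{O(D)}$. By Hoeffding's inequality, $d^{O(D)}$ samples also suffice.

Every feasible $M$ satisfies $\mathbb E[z^{\mathsf T}A_\Omega(M)z]\le2\epsilon^2s/r$, by C4. By C3 and Lemma 5,
$$\langle\Sigma,M_*\rangle\le\tfrac sr\big(6\kappa4^{-J}+4\epsilon^2\big).$$
Let $(M,\Pi)$ solve (1), and write $A_\Omega=A_\Omega(M)$. Optimality and $u=v-z$ give
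$$\mathbb E[u^{\mathsf T}A_\Omega u]\le C\tfrac sr\big(\kappa4^{-J}+\epsilon^2\big).$$

For the patterns retained in (U2), $U_\Omega U_\Omega^{\mathsf T}\preceq9rP_\Omega\preceq9\kappa r^2\,\mathbb E[uu^{\mathsf T}\mid\Omega]$. Since $A_\Omega\succeq0$,
$$\operatorname{tr}\big(U^{\mathsf T}\bar A(M)U\big)\le9\kappa r^2\,\mathbb E[u^{\mathsf T}A_\Omega u]+e^{-r/20}\le C\kappa rs\big(\kappa4^{-J}+\epsilon^2\big).$$
Put $\Gamma=r-\operatorname{tr}(P_{\mathbb U}\Pi)$. By (U1) and the last constraint in (1), the left side is at least $s\Gamma/20$. Therefore
$$\Gamma\le Cr\big(\kappa^24^{-J}+\kappa\epsilon^2\big).$$

Since $\operatorname{tr}\Pi^2\le r$, we have $\|P_{\mathbb U}-\Pi\|_F^2\le2\Gamma$. The projector $P_{\hat{\mathbb U}}$ is a closest rank-$r$ projector to $\Pi$, so it obeys the same bound. Thus
$$d_G(\mathbb U,\hat{\mathbb U})\le2\sqrt\Gamma\le C\sqrt r\big(\kappa2^{-J}+\sqrt\kappa\,\epsilon\big),$$
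and the choice of $J$ gives the claimed error.

Program (1) is a bounded semidefinite program of size $d^{O(D)}$. The argument tolerates sufficiently small errors $d^{-O(D)}$ in its constraints and optimal value. The ellipsoid method therefore finds an adequate solution in time $d^{O(D)}$. ∎

### C. Identifiability

*Proof (Theorem 3).* Almost surely, $\mathbb U$ is in general position. Let $\mathbb V\ne\mathbb U$ be another such subspace, with basis $V$. Draw the elements of $\Omega$ in order. Both subspaces are graphs of linear maps over the first $r$ coordinates drawn, and these maps differ in some other coordinate. That coordinate is drawn next with probability at least $1/d$. Hence $\Pr(\mathbb V^\Omega\ne\mathbb U^\Omega)\ge1/d$.

When the projections differ, choose $b\perp\mathbb V^\Omega$ with $P_\Omega b\ne0$. Conditions C3 and C4 give
$$\mathbb E[\langle b,v\rangle^2\mid\Omega]\ge\frac{\|P_\Omega b\|^2}{\kappa r},\qquad\langle b,v\rangle^2\le\kappa^2\|P_\Omega b\|^2 .$$
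So one observation contradicts $\mathbb V$ with probability at least $p_0=1/(\kappa^3rd)$.

An observation contradicts $\mathbb V$ exactly when $\det([V_\Omega,v]^{\mathsf T}[V_\Omega,v])\ne0$. This is one polynomial test of degree $2r$ in $dr$ parameters. By Warren's bound, such tests form a family of VC dimension $\nu=O(dr\log2r)$ [19].

For a family of VC dimension $\nu$, a sample of size $Cp_0^{-1}(\nu\log(2/p_0)+\log d)$ meets every member of probability at least $p_0$, with probability at least $1-1/d$ [20]. This proves the theorem. ∎

*Proof (Corollary 1).* Theorem 2 with $\xi=1/10$ gives the upper bounds. Take $c'=c/20$. For $s\le c'r$, Theorem 1 shows that the cost is at least $r^{k/5}\ge d^{k/(5a_0)}$.

If $s\ge r^{19/20}$, then $k=\lfloor cr/s\rfloor$. If $s\le r^{19/20}$, then $k\ge\lfloor cr^{1/20}\rfloor$, so $r^{k/5}\ge\exp(r^{1/20})$ for large $r$. Finally, $k$ is unbounded whenever $r/s$ is unbounded. ∎

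## IV. Surplus Coordinates and Sampling

The ratio $r/s$ enters both bounds for the same reason. The matrix $W_\Omega$ has $s$ zero eigenvalues, and the statement $v\in\mathbb U^\Omega$ says that $v$ has no weight on them. For $s\ge r^{2/3}$, the other eigenvalues begin at a distance of order $(s/r)^2$. Lemma 1 shows that polynomials of degree below a small multiple of $r/s$ can be made to overlook the missing weight. Lemma 5 shows that a large multiple of $r/s$ isolates it.

Two kinds of additional structure remove this cost. The first is access to whole projections. The argument for Theorem 3 shows that a vector outside $\mathbb U$ violates a random projection with probability at least $1/d$. Each noiseless projection therefore shrinks $\ker B^{\mathsf T}$ with at least that probability, until it equals $\mathbb U$. So $O(d^2)$ projections and linear algebra suffice, even for $s=1$. With one vector from each of the same projections, Theorem 1 forces SQ cost $\exp(r^{\Omega(1)})$.

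The second is independence between a column and its pattern, which makes pairwise products informative [7]. The construction in Lemma 1 erases those products, together with all other statistics of low order, while keeping the mask uniform.

## V. Conclusions

For Gaussian subspaces with $d\ge r^3$ polynomial in $r$, and well-conditioned observations whose law may depend on their pattern, $r+1$ noiseless entries per column suffice for identification. Polynomial SQ cost is possible exactly when the number of entries exceeds $r$ by a constant factor. In the range $r^{19/20}\le s\le c'r$, the optimal exponent is $r/s$ up to constants.

The lower bound concerns SQ algorithms, and does not exclude methods that exploit exact arithmetic on individual samples. The upper bound gives approximate recovery. We have not optimized the exponents $1/20$ and $2/3$. It remains open how the cost decreases as the number of vectors per projection grows from one to $r$.

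## References

[1] K. Srivastava and D. Pimentel-Alarcón, "A perturbation bound on the subspace estimator from canonical projections," *ISIT*, 2022. arXiv:2206.14278.

[2] D. Pimentel-Alarcón, N. Boston, and R. Nowak, "Deterministic conditions for subspace identifiability from incomplete sampling," *ISIT*, 2015.

[3] D. Pimentel-Alarcón, N. Boston, and R. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," *IEEE J. Sel. Topics Signal Process.*, 2016.

[4] E. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, 2009.

[5] E. Hariri, "Optimal sampling and nonconvex recovery for matrix completion," arXiv:2612.47139.

[6] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Matrix completion in almost-verification time," arXiv:2308.03661.

[7] S. Cao, P. Liang, and G. Valiant, "One-sided matrix completion from two observations per row," *ICML*, 2023.

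[8] Y. Cheng and R. Ge, "Non-convex matrix completion against a semi-random adversary," *COLT*, 2018.

[9] S. Bhattacharya and S. Chatterjee, "Matrix completion with data-dependent missingness probabilities," arXiv:2106.02290.

[10] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz, "Computational limits for matrix completion," *COLT*, 2014.

[11] D. Chawin and I. Haviv, "New hardness results for low-rank matrix completion," arXiv:2506.18440.

[12] K. A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi, "High-dimensional estimation with missing data: Statistical and computational limits," arXiv:2603.16712.

[13] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, 1998.

[14] V. Feldman, W. Perkins, and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," *STOC*, 2015.

[15] I. Diakonikolas, D. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

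[16] I. Dumitriu and A. Edelman, "Matrix models for beta ensembles," *J. Math. Phys.*, 2002.

[17] M. Dereziński and M. Warmuth, "Reverse iterative volume sampling for linear regression," *J. Mach. Learn. Res.*, 2018.

[18] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[19] P. Goldberg and M. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, 1995.

[20] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.
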